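# The Impact of a Coalition at Every Budget, with and without Strict Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia reduced the likelihood that a coalition with budget $B$ can influence an election of $n$ voters to the likelihood that a Poisson multinomial variable (PMV) is unstable. His main theorem needs strictly positive vote distributions, omits the budgets near a critical multiple of $n$, and describes very small likelihoods only as $\exp(-\Theta(n))$.

We remove all three restrictions for any fixed instability setting with rational operations and costs. Our main theorem determines the likelihood up to a constant factor for arbitrary independent votes, every $n$, every budget, and every contamination rate. The formula is evaluated at the optimum of one convex integer program. For closed, strictly positive sets of distributions, we show that the worst case is within a constant factor of an i.i.d. model. We also obtain a closed form that settles the omitted budgets. The main technical contribution is a description of the dominant unstable histograms by finitely many integer moves, which remains valid for degenerate votes.

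## 1 Introduction

The Gibbard–Satterthwaite theorem shows that strategic voting cannot be ruled out, and much later work asks how often it is possible. For i.i.d. votes in a close election, a coalition typically becomes influential at size about $\sqrt n$ [14, 21].

The most general tight bounds we know are due to Xia [20]. In his model, an adversary selects each voter's distribution from a set $\Pi$. His main theorem says that the worst-case likelihood of influence is zero, is exponentially small, or has a phase transition at $B=\Theta(\sqrt n)$ or at a linear budget $B^*n$.

That theorem leaves three gaps, the first two of which are pointed out in [20]. First, it says nothing when $B/n\to B^*$, which is where the linear transition takes place. Second, every voter must cast every possible vote with at least a constant probability. Flanigan, Halpern, and Psomas [8] argue that realistic noise makes some votes extremely unlikely or impossible. Third, the estimate $\exp(-\Theta(n))$ leaves an exponential factor undetermined. This leads to the following question.

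> **Can the likelihood of coalitional influence be determined up to a constant factor, for every budget and for all independent votes?**

### 1.1 Our Contributions

We answer the question affirmatively when the instability setting is fixed and its operations and costs are rational. In particular, the number of alternatives is fixed.

**A formula for all independent votes (Theorem 1).** The likelihood has the order of
$$e^{-\text{rate}}\times\frac{\text{a product of lengths of integer moves}}{\text{a product of standard deviations along a spanning tree}}.$$
The constants do not depend on the vote distributions, $n$, $B$, or the contamination rate $\psi$.

**The worst case over $\Pi$ (Theorems 2–4).** For closed, strictly positive $\Pi$, the worst case is within a constant factor of i.i.d. votes from the convex hull of $\Pi$, however small the likelihood is. We derive a closed form for all $B$ and $\psi$. It is tight up to constants in the polynomial cases of [20] and in the critical window, and elsewhere it gives the exact leading exponent. Its polynomial part extends to closed sets $\Pi$ with zeros, under a connectivity condition and for large $n$.

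**Applications (Section 5).** We settle the knife-edge case of [20]. We also show that for plurality with equal expected scores, the likelihood that every alternative can be made to win has up to $m-1$ separate transitions, where $m$ is the number of alternatives.

## 2 Preliminaries

There are $q\ge2$ types of votes; for rankings, $q=m!$. Let $\Delta$ be the set of distributions on $[q]$. A *histogram* is an integer point of $n\Delta$. We write $x(S)=\sum_{a\in S}x_a$, $|\cdot|$ for the $L_1$ norm, $e_a$ for a unit vector, $\mathrm{CH}$ for convex hull, and $\mathrm{KL}$ for relative entropy. A *cut* is a nonempty proper subset of $[q]$. The notation $f\asymp g$ means $f=\Theta(g)$, and the constant $C$ may change between uses.

For $\vec\pi\in\Delta^n$, the PMV $X_{\vec\pi}$ is the histogram of independent votes with distributions $\pi_1,\dots,\pi_n$. In the i.i.d. case we write $X_{\pi^n}$.

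We use three published results.

- **Error bound [11].** For a fixed real matrix $A$, if $Az\le\mathbf b$ is solvable, then every $z'$ is within $O(|(Az'-\mathbf b)_+|)$ of a solution.
- **Proximity [3, Theorem 1].** For a fixed rational matrix $A$, if $Az\le\mathbf b$ has an integer solution, then every real solution is within $O(1)$ of an integer solution.
- **Local limit theorem (Platonov; see [17]).** Let $Y$ be a sum of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2>0$. Then $|\sigma\Pr(Y=k)-\varphi((k-\mu)/\sigma)|\le C/\sigma$ for all integers $k$. Here $\varphi$ is the standard normal density and $C$ is absolute.

## 3 The Semi-Random Model and the PMV-Instability Problem

We recall the model of [20]. An *instability setting* consists of:

- a source polyhedron $\{A_{\rm S}x\le\mathbf b_{\rm S}\}$ and a target polyhedron $\{A_{\rm T}x\le\mathbf b_{\rm T}\}$, both with integer matrices;
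- a matrix $\mathbf O$ whose columns are vote operations;
- a cost vector $\vec c>0$.

**We assume throughout that $\mathbf O$ and $\vec c$ are rational.** The definition in [20] allows real entries, but its proof also applies the proximity theorem to them.

For $B\ge0$ and $\psi\in[0,1]$, let $U_{n,B,\psi}$ be the set of histograms $x$ for which some histogram $x'$ and integer vector $o\ge0$ satisfy
$$A_{\rm S}x'\le\mathbf b_{\rm S},\quad A_{\rm T}(x'+\mathbf Oo)\le\mathbf b_{\rm T},\quad \vec c\cdot o\le B,\quad (x-x')(S)\le\psi n\ \ \forall S. \tag{1}$$
Thus contaminating at most $\psi n$ votes gives a histogram that the coalition can move from the source to the target. For a nonempty $\Pi\subseteq\Delta$, the *PMV-instability problem* is to estimate
$$M_\Pi(U)=\sup_{\vec\pi\in\Pi^n}\Pr(X_{\vec\pi}\in U)\qquad\text{for }U=U_{n,B,\psi}.$$
The set $\Pi$ is *strictly positive* if all its probabilities are at least some $\epsilon>0$.

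The parameters $n,B,\psi$ appear only on the right-hand sides of the constraints. This suggests a more general class of events.

**Definition 1.** Let $A$ be a rational matrix, and let $\bar z$ denote the first $q$ coordinates of $z$. Given $\mathbf b$, call $z$ *feasible* if it is integral and $Az\le\mathbf b$. An *$A$-event* is a set $U=\{\bar z:z\text{ feasible}\}$ that is contained in $n\Delta$.

All the sets $U_{n,B,\psi}$ of one setting are $A$-events for a single matrix $A$.

## 4 Solving the PMV-Instability Problem

### 4.1 The General Case

**Intuitions.** Start at the cheapest histogram in $U$ and travel in some direction. One stops collecting probability when one leaves $U$, exhausts the randomness available in that direction, or climbs too far up the rate function. The theorem says that finitely many directions suffice and that their contributions multiply.

**Notation.** Given $\vec\pi$, define the convex *rate function*
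$$I(x)=\min\Big\{\sum_j\mathrm{KL}(\rho_j\|\pi_j):\vec\rho\in\Delta^n,\ \sum_j\rho_j=x\Big\}\in[0,\infty].$$
When $I(x)<\infty$, the minimizer $\vec\rho=\vec\rho(x)$ is unique by strict convexity. For $a\ne b$, put
$$w_{ab}(x)=\sum_j\rho_j(a)\rho_j(b),\qquad v_S(x)=\sum_{a\in S,\,b\notin S}w_{ab}(x),\qquad \tau(x)=\max_T\prod_{e\in T}\sqrt{1+w_e(x)},$$
where $T$ ranges over the spanning trees on $[q]$. The number $v_S(x)$ is the variance of $X_{\vec\rho}(S)$, so $v_{\{a\}}(x)\le x_a$. For i.i.d. votes, $I(x)=n\mathrm{KL}(x/n\|\pi)$ and $w_{ab}(x)=x_ax_b/n$.

Now choose a weak sign for each coordinate of $Az$, each coordinate of $z$, and each sum $\bar z(S)$. Every such choice defines a pointed rational cone in the subspace $\{\bar z([q])=0\}$. By Gordan's lemma, the integer points of this cone are the nonnegative integer combinations of finitely many of them.

Fix a finite set $\mathcal G$ of integer vectors in this subspace that contains such generators for all the cones. We call its elements *moves*. It is chosen once for $A$.

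**Definition 2.** Let $z^*$ be any feasible point that minimizes $I(\bar z)$, and let $x^*=\bar z^*$. If there is no feasible point or $I(x^*)=\infty$, put $\Phi(\vec\pi,U)=0$.

Otherwise call $g\in\mathcal G$ *available* if $\bar g\ne0$ and $z^*+g$ is feasible. For each available $g$, define
$$t_g=\max\{t\in\mathbb Z:z^*+tg\text{ is feasible}\},\quad \sigma_g=\min_{S:\,\bar g(S)\neq0}\sqrt{v_S(x^*)},\quad \delta_g=I(x^*+\bar g)-I(x^*),$$
and give $g$ the *length* $\ell_g=1+\min\{t_g,\sigma_g,1/\delta_g\}$. Put
$$\Phi(\vec\pi,U)=\frac{e^{-I(x^*)}}{\tau(x^*)}\ \max_J\prod_{g\in J}\ell_g .$$
Here $J$ ranges over the possibly empty sets of available moves whose vectors $\bar g$ are linearly independent.

**Theorem 1 (PMV-instability, arbitrary independent votes).** *For every rational matrix $A$ there is a constant $C$ such that, for every $n$, every $\vec\pi\in\Delta^n$, and every $A$-event $U\subseteq n\Delta$,*
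$$C^{-1}\Phi(\vec\pi,U)\le\Pr(X_{\vec\pi}\in U)\le C\,\Phi(\vec\pi,U).$$
*In particular, for a fixed instability setting and all $\Pi,n,B,\psi$,*
$$M_\Pi(U_{n,B,\psi})\asymp\sup_{\vec\pi\in\Pi^n}\Phi(\vec\pi,U_{n,B,\psi}),$$
*with constants depending only on the setting. The same holds with infima in place of suprema.*

**Proof sketch.** Every point of $U$ can be reached from $x^*$ by moves from one cone, and $I$ never decreases along such a walk. This confines the points with $I\le I(x^*)+h$ to a box with sides $O((1+h)\ell_g)$. It also keeps $\tau$ nearly constant on those points. Conversely, convexity gives a box with sides $\Omega(\ell_g)$ on which $I\le I(x^*)+1$. The full proof is in Appendix A.3. □

### 4.2 The Strictly Positive Case

Under the assumptions of [20], the supremum over $n$ distributions reduces to a maximum over one.

**Theorem 2 (Reduction to i.i.d. votes).** *Let $\Pi$ be closed and strictly positive. For every $n$ and every $A$-event $U\subseteq n\Delta$,*
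$$M_\Pi(U)\asymp\max_{\pi\in\mathrm{CH}(\Pi)}\Pr(X_{\pi^n}\in U)\asymp\sup_{\pi\in\mathrm{CH}(\Pi)}\Phi(\pi^n,U).$$
*The constants depend only on $A$ and $\epsilon$.*

To state the closed form, define the polytopes
$$P_\beta=\{p\in\Delta:\exists\text{ real }o\ge0,\ A_{\rm S}p\le0,\ A_{\rm T}(p+\mathbf Oo)\le0,\ \vec c\cdot o\le\beta\}.$$
In the notation of [20], $P_\beta=\mathcal C_\beta\cap\Delta$. If $P_\infty=\emptyset$, then $U_{n,B,\psi}$ is empty for all large $n$ (Appendix A.5). Otherwise, define
$$\beta_0=\min\{\beta:P_\beta\ne\emptyset\},\qquad k_0=\dim P_{\beta_0},\qquad k_\infty=\dim P_\infty .$$
Given $n,B,\psi$, put $B^+=\max\{B-\beta_0n,0\}$ and $\beta=\beta_0+B^+/n$. Let $K$ be the set of points of $\Delta$ within distance $2\psi$ of $P_\beta$. Define
$$D=\min_{p\in K,\ \pi\in\mathrm{CH}(\Pi)}\mathrm{KL}(p\|\pi),$$
$$V=\min\Big\{\frac{1+B^++\psi n}{\sqrt n},1\Big\}^{k_\infty-k_0}\min\Big\{\frac{1+\psi n}{\sqrt n},1\Big\}^{q-1-k_\infty}.$$

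**Theorem 3 (Closed form for all $B$ and $\psi$).** *Fix a setting with $P_\infty\neq\emptyset$ and a closed, strictly positive $\Pi$. There is a constant $C$ such that, for all $n,B,\psi$ with $U_{n,B,\psi}\ne\emptyset$,*
$$\frac{Ve^{-nD}}{C(1+nD)^C}\le M_\Pi(U_{n,B,\psi})\le C(1+nD)^C\,Ve^{-nD}.$$

The main theorem of [20] follows by taking $\psi=0$. Write $d_0=\dim\mathcal C_0$ and $d_\infty=\dim\mathcal C_\infty$.

- In its exponential cases, $D=\Theta(1)$.
- In its $\Theta(\sqrt n)$ case, $D=\beta_0=0$, $k_0=d_0-1$, and $k_\infty=d_\infty-1$.
- Above its linear transition, $D=0$, $B^+=\Omega(n)$, and $k_\infty=d_\infty-1$.

Theorem 3 also allows $\psi$ to vary with $n$ and to be combined with any budget. In [20, Theorem 2], $\psi>0$ is fixed and $B=O(\sqrt n)$.

### 4.3 The Case of Zero Probabilities

Call $p\in\Delta$ *split* if $p\in\mathrm{CH}(\{\pi\in\Pi:\pi(S)\in\{0,1\}\})$ for some cut $S$. Such a $p$ is a mixture of voters none of whom randomizes across $S$. A strictly positive $\Pi$ has no split points.

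**Theorem 4 (Closed form with zeros).** *Fix a setting with $P_\infty\ne\emptyset$, a closed $\Pi$, and $\eta>0$. Suppose that $U_{n,B,\psi}\ne\emptyset$, that $K$ meets $\mathrm{CH}(\Pi)$, and that $K$ is at distance at least $\eta$ from every split point. Then $M_\Pi(U_{n,B,\psi})\asymp V$ for all sufficiently large $n$, uniformly in $B$ and $\psi$.*

Theorems 2–4 are proved in Appendices A.4 and A.5. The next example shows that, without some condition on $\Pi$, the exponents cannot be described by dimensions.

**Example 1 (Every exponent in $(-\frac12,0)$ occurs).** Let $q=4$, $B=\psi=0$, and $1<\gamma<2$. Take $\{x_4=0,\ |x_1-x_2|\le x_3+1\}$ as both source and target, and let
$$\Pi=\Big\{\Big(\tfrac{1-t-t^\gamma}2,\tfrac{1-t-t^\gamma}2,t,t^\gamma\Big):0\le t\le\tfrac14\Big\}.$$
Given $X_4=0$ and $X_3=k$, the event has probability $\Theta(\min\{1,(k+1)/\sqrt n\})$.

For parameters $t_1,\dots,t_n$, put $\Lambda=\sum_j t_j^\gamma$. Hölder's inequality gives $\sum_j t_j\le n^{1-1/\gamma}\Lambda^{1/\gamma}$. The likelihood is therefore at most
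$$Ce^{-\Lambda}\big(1+n^{1-1/\gamma}\Lambda^{1/\gamma}\big)/\sqrt n=O(n^{1/2-1/\gamma}).$$
The choice $t_j=n^{-1/\gamma}$ attains this order. Hence $M_\Pi\asymp n^{1/2-1/\gamma}$.

**Uses and limitations.** Theorems 1 and 2 lose only a constant factor in every regime. Theorem 3 is easier to evaluate, but it loses a power of $1+nD$. For general $\Pi$, Theorem 1 leaves an optimization over $\vec\pi$. As in [20], the constants may grow quickly with $m$.

## 5 Applications: Semi-Random Coalitional Influence

**The first application** is the knife-edge case. Let $B^*$ be the least $\beta$ for which $P_\beta$ meets $\mathrm{CH}(\Pi)$. It is denoted by $B_{\mathrm{CH}(\Pi)}$ in [20].

**Corollary 1 (The transition at $\Theta(n)$).** *Let $\Pi$ be closed and strictly positive, with $0<B^*<\infty$. Suppose that $U=U_{n,B,0}\ne\emptyset$.*

1. *If $B\ge B^*n$ or $\beta_0=B^*$, then*
$$M_\Pi(U)\asymp\frac{\min\{1+B^+,\sqrt n\}^{k_\infty-k_0}}{(\sqrt n)^{q-1-k_0}}.$$
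2. *Otherwise,*
$$M_\Pi(U)=(\sqrt n)^{d_\infty-q}\exp\big(-nD+O(\log(2+nD))\big),$$
*where $D\asymp\operatorname{dist}(P_\beta,\mathrm{CH}(\Pi))^2$. If $\mathrm{CH}(\Pi)$ is a polytope, then $D\asymp(B^*-\beta)^2$.*

There are thus two kinds of linear transition. If $\beta_0=B^*$, any growth in order is polynomial and takes place above $B^*n$. If $\beta_0<B^*$, the likelihood already has its final order at $B^*n$. The transition then takes place below $B^*n$, in the *critical window* where $nD=O(1)$. This window has width $\Theta(\sqrt n)$ for polytopes, and it can be much wider otherwise.

**Example 2 (Wide windows).** Let $q=3$, with source $\{x_1\le x_2\}$, target $\{x_3\le0\}$, and one operation $e_1-e_3$ of cost 1. Then $P_\beta=\{p_1\le p_2,\ p_3\le\beta\}$. For $\gamma\ge1$, let
$$\Pi=\{(\tfrac13+\tfrac t2+t^\gamma,\ \tfrac13+\tfrac t2-t^\gamma,\ \tfrac13-t):0\le t\le\tfrac1{10}\}.$$
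By Jensen's inequality, $\pi_1-\pi_2\ge2(\frac13-\pi_3)^\gamma$ on $\mathrm{CH}(\Pi)$. Hence $B^*=\frac13$.

For $0\le t\le\frac1{10}$, every such $\pi$ has $\pi_3\ge\frac13-\frac t2$ or $\pi_1-\pi_2\ge2(t/2)^\gamma$. So $\operatorname{dist}(P_{1/3-t},\mathrm{CH}(\Pi))=\Omega(t^\gamma)$, and the point of $\Pi$ with parameter $t$ attains this order. The window therefore has width $\Theta(n^{1-1/(2\gamma)})$. Every exponent in $[\frac12,1)$ occurs.

**The second application** concerns integer generalized scoring rules [21], whose winner depends on the signs of finitely many integer linear forms in the histogram. They include integer positional scoring rules, STV, maximin, Copeland, ranked pairs, and Schulze.

For such a rule, the histograms that $B$ voters can manipulate form a union of boundedly many $A$-events with fixed matrices. So do the histograms with margin of victory at most $B$ [20, Lemma 1]. One fixes the signs before and after the change and uses integer variables for the numbers of changed votes.

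The probability of such a union has the order of its largest term. Theorem 1 therefore determines both likelihoods up to constants for all independent votes. For closed, strictly positive $\Pi$, the i.i.d. reduction of Theorem 2 also holds for them.

**The third application** evaluates $\Phi$ without any positivity assumption. Here a vote records a top choice, so $q=m$.

**Theorem 5 (Balanced plurality elections).** *Let the votes be independent, and let every alternative have the same integer expected score $n/m$. Let $T$ be a maximum spanning tree for the weights $w_{ab}=\sum_j\pi_j(a)\pi_j(b)$. For every integer $B\ge1$, the probability that each alternative can be made the unique winner by changing at most $B$ votes is*
$$\Theta\Big(\prod_{e\in T}\min\Big\{1,\frac B{\sqrt{1+w_e}}\Big\}\Big).$$
*The constants depend only on $m$.*

For strictly positive votes this is $\Theta(\min\{1,B/\sqrt n\}^{m-1})$, the order that [20, Theorem 5] finds for manipulation in favor of the loser. In general, each edge of $T$ has its own transition. Corollary 1 and Theorem 5 are proved in Appendix B.

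## 6 Related Work and Discussions

**Likelihood of coalitional influence.** The semi-random model and the polyhedral approach are due to Xia [18, 19, 20]. Mossel, Procaccia, and Rácz [14] study budgets of order $\sqrt n$ for i.i.d. votes. Durand [6, 7] finds phase transitions for unrestricted coalitions as an i.i.d. model becomes more concentrated. Flanigan et al. [8] give bounds for particular rules under Mallows noise that avoid the smallest vote probability.

**Limit theorems.** Central limit theorems for PMVs, such as [5], have additive errors, which can exceed the probabilities considered here. Exponential tilting and dominating points are classical in sharp large deviations for a fixed distribution [1, 16]. Our estimate is uniform over all PMVs and all right-hand sides. The role of the convex hull in the *exponent* for arbitrarily varying sources is known; see [13] and its references. Theorem 2 is a constant-factor statement.

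**Technical novelty.** Decomposition into sign-compatible moves goes back to Graver [9]. Murota, Saito, and Weismantel [15] combine it with superadditivity to certify optimality. Kobayashi, Murota, and Weismantel [12] prove cone superadditivity for M-convex functions. Lemma 1(a) is a property of that kind, for which we give a direct proof.

Lemma 2 is an auxiliary saddle-point estimate, related to the coefficient bounds of Gurvits [10], and we claim no novelty for it. The rounding step in Lemma 3 follows [20]. What we add is the use of moves to measure the probability of a whole event, with control of the variances along the way, and the resulting solution of the instability problem.

## 7 Summary and Future Work

For a fixed rational setting and arbitrary independent votes, we determined the likelihood of instability up to a constant factor at every budget. We also obtained closed forms for the worst case under strict positivity or a connectivity condition. Three questions remain: how the constants depend on $m$, what happens for dependent votes, and whether the supremum of $\Phi$ has a closed form for every finite $\Pi$.

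## A Materials for Section 4

### A.1 Properties of the Rate Function

**Lemma 1.** *Let $I(x)<\infty$, and let $g\ne0$ be an integer vector with sum zero. Put $\phi(s)=I(x+sg)-I(x)$ and $\kappa=\min\{v_S(x):g(S)\ne0\}$. The following hold, with $C$ depending only on $q$ in (b), and only on $q$ and $g$ in (d) and (e).*

- **(a)** *If $u,u'$ have sum zero and $u(S)u'(S)\ge0$ for all $S$, then $I(x+u)+I(x+u')\le I(x)+I(x+u+u')$.*
- **(b)** *If $I(y)<\infty$, then $|w_{ab}(x)-w_{ab}(y)|\le C|x-y|$.*
- **(c)** *If $1\le s<\alpha$ and $\phi(\alpha)<\infty$, then $1+w_{ab}(x+g)$ and $1+w_{ab}(x+sg)$ differ by a factor of at most $\exp\big(2\frac{\phi(\alpha)-\phi(s)}{\alpha-s}-2\phi(1)\big)$.*
- **(d)** *If $s\ge1$, then $\phi(s)\ge s\phi(1)+\frac{s(s-1)}{2(\kappa+Cs)}$.*
- **(e)** *If $1\le s\le\kappa/C$, then $\phi(s)\le s\phi(1)+Cs^2/\kappa$. If $x=\mathbb EX_{\vec\pi}$ and $0<s\le\kappa/C$, then $\phi(s)\le Cs^2/\kappa$.*

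**Proof.** We may assume that all the points involved lie in $n\Delta$. Parts (a) and (d) are trivial if the farthest point is outside. In (a), the whole parallelogram is then inside because $u_au'_a\ge0$. In (e), we have $x_a\ge v_{\{a\}}(x)\ge\kappa$ whenever $g_a\ne0$, so the segment stays inside when $C\ge|g|$.

*The positive case.* Suppose first that all $\pi_j$ and all these points have positive coordinates. The Lagrange conditions give $\rho_j(a)\propto\pi_j(a)e^{\lambda_a}$, where $\lambda=\nabla I(x)$. The Jacobian of $\lambda\mapsto\sum_j\rho_j$ is the Laplacian $L$ of the weights $w(x)$. Hence $I$ is smooth, and its Hessian on vectors with sum zero is $L^{-1}$.

Give a forest the product of its edge weights. Let $\gamma_S$ be the total weight of the spanning forests with components $S$ and $[q]\setminus S$, divided by the total weight of the spanning trees. Delete row and column $q$ of $L$. By the all-minors matrix-tree theorem [2], the inverse of the resulting matrix has entries $\sum_{S\subseteq[q-1]:\,a,b\in S}\gamma_S$. Therefore
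$$u^\top L^{-1}u'=\sum_{\emptyset\ne S\subseteq[q-1]}\gamma_S\,u(S)u'(S),\qquad 0\le\gamma_S\le1/v_S. \tag{2}$$
The bound on $\gamma_S$ holds because adding an edge across $S$ to such forests produces distinct spanning trees. Integrating (2) over the parallelogram proves (a).

Let a dot denote the derivative along $x+sg$. Then $\dot\lambda=L^{-1}g$ and
$$\dot\rho_j(a)=\rho_j(a)\sum_b\rho_j(b)(\dot\lambda_a-\dot\lambda_b),\qquad |\dot\lambda_a-\dot\lambda_b|\le\sum_{S\text{ separating }a,b}\gamma_S|g(S)|. \tag{3}$$
Every $S$ in the last sum has $w_{ab}\gamma_S\le v_S\gamma_S\le1$. Hence
$$\sum_j|\dot\rho_j(a)|\le\sum_{b\ne a}w_{ab}|\dot\lambda_a-\dot\lambda_b|\le q2^q|g|,$$
and $|\dot w_{ab}|\le2q2^q|g|$. This calculation does not use the integrality of $g$, so it proves (b).

For integer $g$ we have $|g(S)|\le g(S)^2$. So (2) and (3) give $|\dot\lambda_a-\dot\lambda_b|\le\phi''$, and hence $|\dot w_{ab}|\le2\phi''w_{ab}$. On $[1,s]$, the function $\log w_{ab}$ therefore changes by at most $2(\phi'(s)-\phi'(1))$. Bounding these derivatives by the slopes of chords proves (c).

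Let $\kappa(\xi)$ be the value of $\kappa$ at $x+\xi g$. Cauchy–Schwarz gives $g(S)^2\le v_S\,g^\top L^{-1}g$. Together with (2) and (b), this yields
$$1/\kappa(\xi)\le\phi''(\xi)\le C/\kappa(\xi),\qquad |\kappa(\xi)-\kappa|\le C\xi .$$
For $s\ge1$, we have $\phi(s)-s\phi(1)=\frac12s(s-1)\phi''(\xi)$ for some $\xi\in[0,s]$. This proves (d) and the first part of (e). At the mean, $\phi'(0)=0$, so Taylor's formula proves the second part.

*The general case.* Let $\pi_{\rm uni}$ be the uniform distribution. Replace each $\pi_j$ by $(1-\eta)\pi_j+\eta\pi_{\rm uni}$, and each point $y$ by $y^\eta=(1-\eta)y+\eta n\pi_{\rm uni}$. Let $I_\eta$ be the new rate function.

Joint convexity of $\mathrm{KL}$ gives $I_\eta(y^\eta)\le I(y)$. Compactness and lower semicontinuity give $\liminf_{\eta\to0}I_\eta(y^\eta)\ge I(y)$. If $I(y)<\infty$, every limit point of the minimizers is a minimizer, so they converge to $\vec\rho(y)$.

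Thus rates and weights converge. The direction $g$ becomes $(1-\eta)g$, which changes the differential inequalities above only by factors tending to 1. All five statements pass to the limit. □

### A.2 Point Probabilities

**Lemma 2.** *For every histogram $y$ with $I(y)<\infty$, we have $\Pr(X_{\vec\pi}=y)\asymp e^{-I(y)}/\tau(y)$, with constants depending only on $q$. If $I(y)=\infty$, the probability is zero.*

**Proof.** *Change of measure (cf. [4]).* Let $\omega$ be a profile with histogram $y$ and positive probability. Viewed as a vector of point masses, it shows that $I(y)<\infty$.

Write $\vec\rho=\vec\rho(y)$. Since $t\log t$ has slope $-\infty$ at zero, optimality forces $\rho_j(\omega_j)>0$ for all $j$. We can therefore vary $\vec\rho$ in both directions along $\omega-\vec\rho$. The derivative vanishes, which gives $\sum_j\log(\rho_j(\omega_j)/\pi_j(\omega_j))=I(y)$. Summing over $\omega$ gives
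$$\Pr(X_{\vec\pi}=y)=e^{-I(y)}\Pr(X_{\vec\rho}=y).$$
It remains to treat $X=X_{\vec\rho}$, whose mean is the integer vector $y$.

*Upper bound.* The characteristic function of $X$ has modulus at most
$$\exp\Big(-\sum_{a<b}w_{ab}\big(1-\cos(\theta_a-\theta_b)\big)\Big).$$
Keep only the edges of a spanning tree. For uniform $\theta$ on the torus, the differences along these edges are independent and uniform. Each edge contributes a factor $O((1+w_e)^{-1/2})$ to the inversion integral. Hence every point has probability $O(1/\tau)$. This holds for any PMV with $\tau$ evaluated at its mean, whether or not the mean is integral.

*Lower bound.* We use induction on $q$; the case $q=1$ is trivial. Let $w$ be the largest weight, and let $W\ge1$ be a constant to be fixed in Case 1.

**Case 1: $w=w_{ab}>W$.** Merge the types $a$ and $b$ to obtain $X'$, $y'$, and $\tau'$. Lift each edge of an optimal merged tree to its heaviest preimage, and add the edge $ab$. This shows that $\tau=\Omega(\sqrt w\,\tau')$.

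Put $p_j=\rho_j(a)+\rho_j(b)$ and $r_j=\rho_j(a)/p_j$, with $r_j=0$ if $p_j=0$. Let $Z$ be the set of voters who vote $a$ or $b$. Given the merged votes, $X_a$ is a Bernoulli sum with mean $F_1=\sum_{j\in Z}r_j$ and variance $F_2=\sum_{j\in Z}r_j(1-r_j)$. Since $w=\sum_jp_j^2r_j(1-r_j)$ and $\sum_jp_j(1-p_j)\le2qw$,
$$\mathbb EF_1=y_a,\qquad w\le\mathbb EF_2\le(2q+1)w,\qquad \operatorname{Var}F_i\le2qw .$$
Let $s=\pm w^{-1/2}$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb Ee^{s(F_i-\mathbb EF_i)}\le e^{2q}$.

Reweighting the merged votes by $e^{sF_i}$ keeps them independent and changes each vote probability by a factor of at most $e$. The upper bound, applied to the reweighted PMV, gives
$$\mathbb E\big[e^{s(F_i-\mathbb EF_i)}\mathbf 1\{X'=y'\}\big]=O(1/\tau').$$
By induction, $\Pr(X'=y')=\Omega(1/\tau')$. Markov's inequality now provides a constant $R$, depending only on $q$, with the following property: given $X'=y'$, both $|F_i-\mathbb EF_i|\le R\sqrt w$ with probability at least $\frac12$.

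Choose $W$ large in terms of $R$ and $q$. On this event, the local limit theorem gives conditional probability $\Omega(w^{-1/2})$ to $X_a=y_a$. Thus $\Pr(X=y)=\Omega(1/(\tau'\sqrt w))=\Omega(1/\tau)$.

**Case 2: $w\le W$.** Fix a most likely vote for each voter, and call $1-\max_a\rho_j(a)$ her *defect*. The defects sum to at most $\sum_j(1-\sum_a\rho_j(a)^2)\le q^2W$.

Partition the voters into packets. A voter with defect above $\frac14$ forms her own packet. The others are grouped by most likely vote, and a packet is closed once its total defect exceeds $\frac14$. There are $k\le4q^2W+q$ packets, and each packet of several voters has total defect at most $\frac12$.

For a packet $G$ with most likely vote $a$, the vector $\nu_G=\sum_{j\in G}\rho_j-(|G|-1)e_a$ is a distribution. For every $b$, the packet has histogram $(|G|-1)e_a+e_b$ with probability at least $\nu_G(b)/2$.

The matrix $(\nu_G(b))$ has row sums 1 and integer column sums. By integrality of the transportation polytope, it is a convex combination of 0–1 matrices with the same sums. Its entries below $1/(2qk)$ total at most $\frac12$, so one of these 0–1 matrices avoids them all. That matrix specifies an outcome for each packet, with total histogram $y$. Hence $\Pr(X=y)\ge(4qk)^{-k}=\Omega(1)$, which suffices because $\tau\ge1$. □

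### A.3 Proof of Theorem 1

The case $\Phi=0$ follows from Lemma 2. Otherwise put $h(y)=I(y)-I(x^*)$. Consider a point $y=\bar z\in U$, with $z$ feasible and $h=h(y)<\infty$.

**Step 1: A monotone walk.** Write $z-z^*=\sum_g\alpha_gg$, with positive integers $\alpha_g$ and distinct moves from one cone. Walk from $z^*$ to $z$ by taking these moves one at a time, in any order. Each coordinate of $Az$ changes monotonically, so every point of the walk is feasible. In particular, each $g$ used with $\bar g\ne0$ is available.

Suppose a step leads from $x^*+u$ to $x^*+u+\bar g$. Then $u(S)\bar g(S)\ge0$ for all $S$. Lemma 1(a) and $I(x^*+\bar g)\ge I(x^*)$ give
$$I(x^*+u)\le I(x^*+u+\bar g).$$
So $I$ is nondecreasing along the walk and stays in $[I(x^*),I(x^*)+h]$.

**Step 2: The coefficients.** Let $\bar g\ne0$, and take all copies of $g$ first. Step 1 and Lemma 1(d) give
$$\alpha_g\le t_g,\qquad \alpha_g\delta_g\le h,\qquad \alpha_g(\alpha_g-1)\le2h(\sigma_g^2+C\alpha_g).$$
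Therefore
$$\alpha_g\le C(1+h)\ell_g. \tag{4}$$

**Step 3: The weights.** Take the copies of each move consecutively. Consider a run of $\alpha$ equal steps, and define $\phi$ from its starting point.

If $\alpha\le2+h$, Lemma 1(b) shows that each $1+w_{ab}$ changes by a factor $O(1+h)$.

Otherwise let $s=\alpha-1-h$. Step 1 gives $\phi(1)\ge0$ and $\phi(\alpha)\le h$, and convexity gives $\phi(s)\ge0$. By Lemma 1(c), $1+w_{ab}$ changes by a factor of at most $e^2$ on $[1,s]$. By Lemma 1(b), the two remaining pieces contribute a factor $O(1+h)$.

There are at most $|\mathcal G|$ runs, so
$$(2+h)^{-C}\le\tau(y)/\tau(x^*)\le(2+h)^C. \tag{5}$$

**Step 4: The upper bound.** Scan the available moves in nonincreasing order of length. Put $g$ into $J$ when $\bar g$ is independent of the vectors already chosen. Then each available $\bar g$ is a combination of chosen vectors whose lengths are at least $\ell_g$. Since $\mathcal G$ is a fixed finite set, the coefficients are bounded and lie in $Q^{-1}\mathbb Z$ for a fixed integer $Q$.

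By (4), it follows that
$$y-x^*=\sum_{g\in J}\xi_g\bar g,\qquad \xi_g\in Q^{-1}\mathbb Z,\quad |\xi_g|\le C(1+h)\ell_g .$$
So at most $(2+k)^C\prod_{g\in J}\ell_g$ points of $U$ have $h(y)<k+1$. Lemma 2 and (5) then give, for every integer $k\ge0$,
$$\Pr\big(X_{\vec\pi}\in U,\ k\le h(X_{\vec\pi})<k+1\big)\le(2+k)^Ce^{-k}\,\Phi. \tag{6}$$
Summing over $k$ proves the upper bound.

**Step 5: The lower bound.** Let $J$ attain the maximum in Definition 2, and let $\theta>0$ be a small constant. For $g\in J$ and an integer $1\le s\le\theta(\ell_g-1)$, the point $z^*+sg$ is feasible. Moreover $s\le s^2\le\theta^2\sigma_g^2$, so Lemma 1(e) gives
$$h(x^*+s\bar g)\le\theta+C\theta^2\le1.$$
Choose integers $0\le\alpha_g\le\theta(\ell_g-1)/q$. Since $|J|<q$, the integer point $z^*+\sum_{g\in J}\alpha_gg$ is a convex combination of $z^*$ and the points $z^*+q\alpha_gg$. It is therefore feasible and has $h\le1$.

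By linear independence, these choices give $\Omega(\prod_{g\in J}\ell_g)$ distinct histograms. By Lemma 2 and (5), each has probability $\Omega(e^{-I(x^*)}/\tau(x^*))$. □

We record one consequence. If $\bar g_a\ne0$, then $\sigma_g^2\le x_a^*$. So (4) gives $|y_a-x_a^*|\le C(1+h)\sqrt{1+x_a^*}$. With (6) and the lower bound, this implies, for $X=X_{\vec\pi}$,
$$\mathbb E\big[(X_a-x_a^*)^2\mid X\in U\big]=O(1+x_a^*). \tag{7}$$

### A.4 Proof of Theorem 2

Assume $U\ne\emptyset$, and let $\vec\pi\in\Pi^n$. For $y>0$, the formula $\rho_j(a)\propto\pi_j(a)e^{\lambda_a}$ gives $\epsilon^2\le\rho_i(a)/\rho_j(a)\le\epsilon^{-2}$. Hence $w_{ab}(y)\asymp y_ay_b/n$, and Lemma 1(b) extends this to all of $n\Delta$. By Lemma 2, for every $\pi\in\mathrm{CH}(\Pi)$,
$$\frac{\Pr(X_{\vec\pi}=y)}{\Pr(X_{\pi^n}=y)}\asymp\exp\big(n\mathrm{KL}(y/n\|\pi)-I_{\vec\pi}(y)\big). \tag{8}$$

**Upper bound.** Take $\pi$ to be the average $\bar\pi$ of the $\pi_j$. By joint convexity, the exponent in (8) is at most zero. Now sum over $y\in U$.

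**Lower bound.** Let $\pi$ maximize $\Pr(X_{\pi^n}\in U)$ over $\mathrm{CH}(\Pi)$. Let $Y$ be $X_{\pi^n}$ conditioned on $U$. Put $\mu=\mathbb EY$ and $r_a=\mu_a/(n\pi(a))$.

The logarithmic derivative of the maximized probability in the direction $\pi'-\pi$ is $n(r\cdot\pi'-1)$. So $r\cdot\pi'\le1$ for all $\pi'\in\Pi$. Write $\pi=\sum_i\theta_i\pi^{(i)}$ with at most $q$ terms, where $\theta_i>0$ and $\pi^{(i)}\in\Pi$. Since $r\cdot\pi=1$, every $r\cdot\pi^{(i)}$ equals 1.

Let $\vec\pi\in\Pi^n$ contain $n_i$ copies of $\pi^{(i)}$, where $|n_i-n\theta_i|\le1$. Then $\nu_j(a)=r_a\pi_j(a)$ defines distributions. Their average $\bar\nu$ satisfies $\log(n\bar\nu(a)/\mu_a)=O(1/n)$ whenever $\mu_a>0$.

Work on the face of $n\Delta$ determined by the support of $\mu$. This face contains $U$. On it,
$$I_{\vec\pi}(y)=\sum_ay_a\log r_a+I_{\vec\nu}(y),$$
and the two rate functions have the same minimizer $\vec\rho(y)$. Also $n\mathrm{KL}(y/n\|\pi)\ge\sum_ay_a\log r_a$. So the exponent in (8) is at least $-I_{\vec\nu}(y)$.

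The functions $I_{\vec\nu}(y)$ and $n\mathrm{KL}(y/n\|\bar\nu)$ vanish at $n\bar\nu$, together with their gradients along the face. Their Hessians are the inverses of Laplacians with the comparable weights $w_{ab}(y)$ and $y_ay_b/n$. Integrating along segments, and using lower semicontinuity at the boundary, gives
$$I_{\vec\nu}(y)\le Cn\mathrm{KL}(y/n\|\bar\nu)\le Cn\mathrm{KL}(y/n\|\mu/n)+C.$$
By (8) and Jensen's inequality,
$$\frac{\Pr(X_{\vec\pi}\in U)}{\Pr(X_{\pi^n}\in U)}\ge\exp\big(-C-C\,\mathbb E[n\mathrm{KL}(Y/n\|\mu/n)]\big).$$

It remains to bound this expectation. The distribution $\mu/n$ minimizes $p\mapsto\mathbb E\,\mathrm{KL}(Y/n\|p)$. Let $x^*$ be the minimizer in Definition 2 for $\pi^n$, and take $p_a=(x_a^*+1)/(n+q)$. Then $np_a\asymp1+x_a^*$ and $|np_a-x_a^*|\le q$. Bounding relative entropy by $\chi^2$ and using (7),
$$\mathbb E[n\mathrm{KL}(Y/n\|\mu/n)]\le\sum_a\frac{\mathbb E(Y_a-np_a)^2}{np_a}=O(1).$$
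This proves the first equivalence. The second follows from Theorem 1. □

### A.5 Proofs of Theorems 3 and 4

Let $U=U_{n,B,\psi}$ be nonempty, and let $(x,x',o)$ satisfy (1). By the error bound, $(x',o)$ is within $O(1)$ of a nonnegative solution of the homogeneous source and target constraints. For large $n$, normalizing this solution gives a point of $P_\infty$. So we assume $P_\infty\ne\emptyset$ from now on.

For $1\le i\le q-1$, define
$$R_i=\begin{cases}n&i\le k_0,\\ \min\{n,\max\{B^+,\psi n\}\}&k_0<i\le k_\infty,\\ \psi n&i>k_\infty,\end{cases}\qquad N(r)=\prod_{i=1}^{q-1}\big(1+\min\{R_i,r\}\big).$$
Then $N(\sqrt n)\asymp Vn^{(q-1)/2}$, and $N(tr)\le t^{q-1}N(r)$ for $t\ge1$.

**Lemma 3.** *The sets $U$ and $nK$ are at Hausdorff distance $O(1)$. For $r\ge1$, every ball of radius $r$ contains $O(N(r))$ points of $U$. Every $x\in nK$ has $\Omega(N(r))$ points of $U$ within distance $O(r)$.*

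**Proof.** *Distance.* Apply the error bound as above, but keep the constraint $x'([q])=n$. The resulting solution costs at least $\beta_0n$ and at most $B+O(1)$. Hence $\beta n=B+O(1)$.

Replace $\mathbf b_{\rm S},\mathbf b_{\rm T},B$ in (1) by $0,0,\beta n$. The real solutions of the new system project onto $nK$, and its right-hand side differs from the old one by $O(1)$. The error bound and proximity prove the first claim.

*Upper count.* Choose affinely independent $p_0,\dots,p_{q-1}\in\Delta$, with $p_i\in P_{\beta_0}$ for $i\le k_0$ and $p_i\in P_{\beta_1}$ for $i\le k_\infty$. Here $\beta_1\ge\beta_0$ is a fixed finite number. Use the basis $f_i=p_i-p_0$ and the origin $np_0$.

Each $x\in nK$ is within $2\psi n$ of some $x'\in nP_\beta$. By the error bound, $x'$ is within $O(\min\{B^+,n\})$ of some $x''\in nP_{\beta_0}$. So the $i$th coordinate is $O(R_i)$ on $nK$ and $O(1+R_i)$ on $U$. Since histograms are at distance at least 1 from each other, the upper count follows.

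*Lower count.* Fix $x\in nK$, with $x'$ and $x''$ as above. For each $i$, the set $nK$ contains a segment parallel to $f_i$, of length $\Omega(R_i)$, within distance $O(R_i)$ of $x$:

- If $i\le k_0$, take $n[p_0,p_i]$.
- Otherwise, if $R_i=\psi n$, take $(1-\psi)x'+\psi n[p_0,p_i]$.
- Otherwise $i\le k_\infty$ and $R_i=\min\{n,B^+\}$. Take $(1-\theta)x''+\theta n[p_0,p_i]$ with $\theta=R_i/(n(1+\beta_1))$. This lies in $nP_\beta$ because $(1-\theta)\beta_0+\theta\beta_1\le\beta$.

Shrink the $i$th segment toward $x$ by the factor $\min\{1,r/R_i\}$, and take the Minkowski average of the segments. By convexity, this is a parallelepiped in $nK$. It lies within $O(r)$ of $x$ and has sides of length $\Omega(\min\{R_i,r\})$.

The parallelepiped contains $\Omega(N(r))$ points whose mutual distances exceed twice the Hausdorff bound. Their nearest points in $U$ are distinct. □

**Lemma 4.** *Fix $\zeta>0$. Let $X$ be a PMV whose mean $\mu$ satisfies $v_S(\mu)\ge\zeta n$ for every cut $S$. Then $\Pr(X\in U)=O(V)$. Moreover, every histogram $y$ with $|y-\mu|\le n/C$ satisfies*
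$$\Pr(X=y)\ge C^{-1}n^{-(q-1)/2}e^{-C|y-\mu|^2/n}.$$

**Proof.** Suppose $|y-\mu|\le n/C$. The point $y$ is the average, over $a<q$, of the points $\mu+(q-1)(y_a-\mu_a)(e_a-e_q)$. Lemma 1(e) and convexity give $I(y)=O(|y-\mu|^2/n)$.

By Lemma 1(b), $v_S(y)\ge\zeta n/2$ for every cut. So the edges of weight at least $\zeta n/(2q^2)$ connect $[q]$, and $\tau(y)\asymp n^{(q-1)/2}$. Lemma 2 gives the lower bound.

For all $y$, convexity and Pinsker's inequality give $I(y)\ge|y-\mu|^2/(2n)$. Hence
$$\Pr(X=y)=O\big(n^{-(q-1)/2}e^{-|y-\mu|^2/(4n)}\big).$$
When $|y-\mu|>n/C$, half of the exponent supplies the polynomial factor. Now sum over shells of width $\sqrt n$ and use the upper count of Lemma 3. □

**Proof of Theorem 3.** For bounded $n$, all three expressions in the theorem are $\Theta(1)$. So assume that $n$ is large.

Fix $\pi\in\mathrm{CH}(\Pi)$, and let $p$ attain $D_\pi=\min_{p\in K}\mathrm{KL}(p\|\pi)$. We prove the claimed inequalities for $\Pr(X_{\pi^n}\in U)$, with $D_\pi$ in place of $D$. This suffices by Theorem 2, because $(1+t)^Ce^{-t}=O((1+t_0)^Ce^{-t_0})$ for $t\ge t_0\ge0$.

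*Case 1: $D_\pi\ge\epsilon^2/8$.* The function $n\mathrm{KL}(y/n\|\pi)$ changes by $O(\log n)$ when $y$ moves by $O(1)$. There are polynomially many histograms, so Lemmas 2 and 3 give
$$\Pr(X_{\pi^n}\in U)=\exp(-nD_\pi+O(\log n)).$$
This is enough, since $1+nD_\pi\asymp n$ and $n^{-q/2}\le V\le1$.

*Case 2: $D_\pi<\epsilon^2/8$.* Pinsker's inequality gives $p_a\ge\epsilon/2$ for all $a$. It also shows that $\lambda=\log(p/\pi)$ satisfies $|\lambda|=O(\sqrt{D_\pi})$. We have the identity
$$\Pr(X_{\pi^n}=y)=e^{-nD_\pi}\,e^{-\lambda\cdot(y-np)}\Pr(X_{p^n}=y).$$
Optimality of $p$ gives $\lambda\cdot(y-np)\ge0$ on $nK$. By Lemma 3, this quantity is at least $-O(1)$ on $U$. Lemma 4, applied to $X_{p^n}$, gives the upper bound $O(Ve^{-nD_\pi})$.

For the lower bound, take $r=\sqrt{n/(1+nD_\pi)}$. Lemma 3 supplies $\Omega(N(r))$ points of $U$ within $O(r)$ of $np$. At each of them, $|\lambda\cdot(y-np)|=O(1)$, and Lemma 4 gives $\Pr(X_{p^n}=y)=\Omega(n^{-(q-1)/2})$. Their total probability is
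$$\Omega\big(Ve^{-nD_\pi}(1+nD_\pi)^{-(q-1)/2}\big).\qquad\square$$

**Proof of Theorem 4.** Consider the probability measures $\nu$ on $\Pi$ whose barycenters are at distance at least $\eta/2$ from all split points. They form a weakly compact set. For every cut $S$, the continuous functional $\int\pi(S)(1-\pi(S))\,d\nu$ is positive on this set, since otherwise the barycenter would be split. So all these functionals are at least some $\zeta>0$.

Let $\vec\pi\in\Pi^n$ have average $\bar\pi$. If $\bar\pi$ is within $\eta/2$ of $K$, its empirical measure belongs to this set. Lemma 4 then gives probability $O(V)$. Otherwise, Lemma 3 and Hoeffding's inequality give probability $e^{-\Omega(n)}=O(V)$.

For the lower bound, take $p\in K\cap\mathrm{CH}(\Pi)$. Carathéodory's theorem and rounding give $\vec\pi\in\Pi^n$ with $|n\bar\pi-np|=O(1)$. For large $n$, Lemma 4 applies to this PMV. Together with Lemma 3 at $r=\sqrt n$, it gives probability $\Omega(V)$. □

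## B Materials for Section 5

### B.1 Proof of Corollary 1

In part 1 we have $\beta\ge B^*$. So $D=0$, and Theorem 3 gives the claim.

In part 2, the cone $\mathcal C_\infty$ contains a strictly positive distribution, so $k_\infty=d_\infty-1$. If $\beta\ge(\beta_0+B^*)/2$, then $V\asymp(\sqrt n)^{d_\infty-q}$. Otherwise $D=\Omega(1)$, and powers of $n$ are absorbed in the error term. Theorem 3 gives the formula in both cases. Pinsker's inequality and the bound $\mathrm{KL}(p\|\pi)\le|p-\pi|^2/\epsilon$ give the estimate for $D$.

Suppose that $\mathrm{CH}(\Pi)$ is a polytope, and let $d=\operatorname{dist}(P_\beta,\mathrm{CH}(\Pi))$. By the error bound, a point of $P_{B^*}\cap\mathrm{CH}(\Pi)$ is within $O(B^*-\beta)$ of $P_\beta$. So $d=O(B^*-\beta)$.

Conversely, take $p\in P_\beta$ at distance $d$ from $\mathrm{CH}(\Pi)$, with an operation vector $o$ of cost at most $\beta$. The pair $(p,o)$ violates the linear system for $P_\infty\cap\mathrm{CH}(\Pi)$ by $O(d)$. It is therefore within $O(d)$ of a solution. Every solution costs at least $B^*$, so $B^*\le\beta+O(d)$. □

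### B.2 Proof of Theorem 5

Let $\mu=(n/m,\dots,n/m)$. For an integer $r\ge0$, let $Q_r$ be the set of histograms with $\max_a|x_a-\mu_a|\le r$.

Every alternative can be made the unique winner if all score differences are at most $B-1$. This is impossible if some difference exceeds $2B$. The event therefore lies between $Q_{\lfloor(B-1)/2\rfloor}$ and $Q_{2B}$, and it suffices to prove
$$\Pr(X_{\vec\pi}\in Q_r)\asymp\prod_{e\in T}\frac{1+\min\{r,\sqrt{w_e}\}}{\sqrt{1+w_e}}. \tag{9}$$

Apply Theorem 1 with $z=x$, including all vectors $e_a-e_b$ among the moves. Here $x^*=\mu$, $I(\mu)=0$, and $\tau(\mu)$ is the product of the denominators in (9). If $r=0$, no move is available and (9) follows.

Let $r\ge1$. Every available move has $t_g\asymp\min\{r,n/m\}$ and $\sigma_g\le n/m$. By Lemma 1(e), $\delta_g\le C/\sigma_g^2$ once $\sigma_g$ exceeds a constant. Hence $\ell_g\asymp1+\min\{r,\sigma_g\}$.

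The moves $e_a-e_b$ for $ab\in T$ are available and independent, and they have $\sigma_g^2\ge w_{ab}$. This proves the lower bound in (9).

For the upper bound, let $S_e$ be one component of $T-e$. Since $T$ is a maximum spanning tree, $v_{S_e}\le m^2w_e$. The map $u\mapsto(u(S_e))_{e\in T}$ is injective on vectors with sum zero. So for any independent set $J$ of moves, the matrix $(g(S_e))_{g\in J,\,e\in T}$ has full row rank.

A nonzero term of a nonzero maximal minor assigns distinct edges $e(g)$ to the moves, with $g(S_{e(g)})\ne0$. Then $\sigma_g\le m\sqrt{w_{e(g)}}$ for every $g\in J$, which proves the upper bound in (9). □
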